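# Sharp Limits on Learning Goal-Reaching Geometry from Linearized Reachability in Driftless Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

ReQRL trains a goal-reaching quasimetric by constraining its gradient against the displacements reachable in time $\tau$. The critic then sees the dynamics only through a finite-horizon Hamiltonian. We determine how accurately the exact Hamiltonian fixes the goal-reaching cost. We treat smooth driftless systems whose Lie brackets of length at most $r$ span the state space, with start and goal away from walls. In free space, the best possible worst-case error has order $\tau^{1/r}$. The exact solution of ReQRL's constraint attains it, and two systems whose costs differ this much can share their Hamiltonians at every state and every horizon $T\ge\tau$. For Euclidean action balls, a different critic has error $O(\tau^{1/(r-1)})$. Under a spanning condition, which the kinematic car satisfies, one undetectable extra action changes the cost by that amount. Both upper bounds persist in every smooth maze if the control fields and their first brackets miss at most one direction on the walls. If they miss two, the wall-free Hamiltonians and the exact maze can leave an error that does not vanish with $\tau$.

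## 1 Introduction

In goal-conditioned reinforcement learning, the least time needed to travel from a state to a goal is a quasimetric. Quasimetric RL (QRL; Wang et al., 2023) bounds the critic on short transitions, pushes it up everywhere else, and lets the triangle inequality connect the two. If all transitions of duration $\tau$ are constrained, the result is within $\tau$ of the true cost.

Constraints on the critic's gradient cover many directions at once and are cheap to evaluate (Giammarino & Qureshi, 2026). Yamada, Pence and Singh (2026) propose ReQRL, which tests the gradient against every displacement reachable in time $\tau$, so that maneuvers such as parallel parking enter the constraint. The method makes two simplifications. It *linearizes* the critic over the reachable set, and it *decouples* the walls from the dynamics. Their value bound applies to a critic that is assumed to have a Lipschitz gradient, a small residual and a small error near the goal. It leaves open whether the constraints recover the true cost, and at what rate.

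**This paper.** We ask: *how much of the goal-reaching geometry survives these two simplifications?* We treat this as a question about information. A linear function cannot distinguish a set from its convex hull, and the hull of a curved reachable set has room for motions that the system cannot perform. We show that such motions can be added to the dynamics without changing the Hamiltonian at all. Their effect on the cost limits every method built on this supervision, whatever its loss or architecture.

Our contributions, for smooth driftless systems of step $r\ge2$ and endpoints away from walls, are as follows. **(a)** In free space, the idealized ReQRL critic has error $O(\tau^{1/r})$, and no rule using the Hamiltonians at horizons $T\geq\tau$ has a better worst-case rate. **(b)** Decoupling preserves this rate in every smooth maze when brackets of length at most two miss at most one direction, with no inward-pointing condition. With two missing directions, no such rule converges uniformly. **(c)** For Euclidean action balls, we give critics with error $O(\tau^{1/(r-1)})$. We match this by an undetectable perturbation of each system that satisfies a spanning condition.

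## 2 Background

**Driftless goal reaching.** We consider

$$\dot s=X(s)a=\sum_{i=1}^m a_iX_i(s),\qquad s\in\mathbb R^n,\quad a\in\mathcal A. \tag{1}$$

The fields are smooth, and $\mathcal A=-\mathcal A$ is compact and convex with nonempty interior. We assume that the states reachable from a compact set in bounded time form a bounded set. Write $X_I$ for an iterated Lie bracket of length $|I|$, and put $\mathcal D_j(s)=\operatorname{span}\{X_I(s):|I|\le j\}$. Throughout, $r\ge2$ and the system has *step at most $r$*, meaning that $\mathcal D_r(s)=\mathbb R^n$ everywhere.

A *maze* is a set $\mathcal S=\{\Phi\ge0\}$ with connected interior, where $\Phi$ is smooth and $\nabla\Phi\neq0$ on the *walls* $\{\Phi=0\}$. Free space is the case $\Phi\equiv1$. The cost $d^*(s,g)$ is the least duration of a trajectory from $s$ to $g$ in $\mathcal S$. We fix a compact set $K$ in the interior of $\mathcal S$ and write $\|d-d^*\|_K=\sup_{K\times K}|d-d^*|$.

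Constants depend on $\mathcal A$, $K$, a bound for $d^*$ on $K\times K$, and local bounds that quantify the assumptions in force. A family of environments is *uniform* if its members share these bounds.

**Finite-horizon supervision.** Let $\mathcal R_\tau(s)$ be the set of displacements from $s$ achievable in time $\tau$ inside $\mathcal S$. Let $\mathcal R^{\rm dyn}_\tau(s)$ be the same set with the walls ignored. Yamada et al. (2026) define

$$H_\tau(s,p)=\frac1\tau\sup_{\delta\in\mathcal R_\tau(s)}\langle-p,\delta\rangle-1,$$

and define $H^{\rm dyn}_\tau$ likewise from $\mathcal R_\tau^{\rm dyn}$. Knowing a Hamiltonian is equivalent to knowing the convex hull, written $\operatorname{co}$, of each reachable set.

Let $d_\tau(s,g)$ be the minimum time from $s$ to $g$ for the surrogate system

$$\dot s\in V_\tau(s):=\tau^{-1}\operatorname{co}\mathcal R^{\rm dyn}_\tau(s),\qquad s\in\mathcal S. \tag{2}$$

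By classical theory (Soner, 1986; Capuzzo-Dolcetta & Lions, 1990), $d_\tau(\cdot,g)$ is the largest locally Lipschitz function that vanishes at $g$ and satisfies $H^{\rm dyn}_\tau\le0$ almost everywhere. Off the goal it solves $H_\tau^{\rm dyn}=0$ with the state-constraint boundary condition, in the viscosity sense. We therefore call $d_\tau$ the *idealized ReQRL critic*. Our proofs use only its definition through (2).

A *rule* is any map that produces an estimate of $d^*$ from the maze and a specified collection of Hamiltonians.

## 3 Going from the Hamiltonian to the Goal-Reaching Cost

We begin with two very different systems that supervise a critic identically.

**Example.** Let $y=(y_0,y_1)$ and consider

$$\dot y=v,\qquad \dot z=\sigma b,\qquad |v|+|b|\le1,$$

observed in the coordinates $(y,\tilde z)$ with $\tilde z=z+2y_0y_1$. For $\sigma=0$ the state never leaves a saddle surface. From the origin it reaches $\{|y|\le T,\ \tilde z=2y_0y_1\}$ in time $T$. The convex hull of this set is

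$$|\tilde z-2y_0y_1|\le T^2-|y|^2 .$$

For $\sigma>0$ the state can slip off the saddle, by at most $\sigma(T-|y|)$. If $\sigma\le T$, all the new endpoints already lie in the hull.

*What does the critic see?* One system cannot reach most goals, and the other can move in every direction. Yet their Hamiltonians agree at all horizons $T\ge\sigma$. Both bound the vertical derivative of the critic by $1/T$, although composing the controls of the first produces no motion off the saddle.

**How much can this matter?** A slip of speed $\tau$ covers distance $\tau$ in unit time. Producing the same displacement by brackets of length $r$ takes time of order $\tau^{1/r}$. In free space, this is the worst that can happen.

**Theorem 3.1 (Optimal rate in free space).**

*(a) For every system (1) in free space and all small $\tau$, $\|d_\tau-d^*\|_K\le C\tau^{1/r}$.*

*(b) For each $r\ge2$ there are a uniform family of polynomial systems of step at most $r$ and a compact set $K$ with the following property. For every $\tau\in(0,1]$, two members have the same $H_T$ at every state for all $T\ge\tau$, while their costs differ by at least $\tau^{1/r}$ at some pair in $K$.*

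Every rule that uses these Hamiltonians therefore errs by at least $\tau^{1/r}/2$ on one of the two systems. ReQRL is optimal among such rules in the worst case, while QRL's constraints at the same horizon give error at most $\tau$. All proofs are in Appendix B.

## 4 Decoupling: One Missing Direction Is Harmless, Two Are Not

Soner's theory assumes that some action points strictly inward at each wall point. Nonholonomic systems routinely violate this: a point car parallel to a wall has no such action. Since linearization perturbs trajectories by $O(\tau)$, we need to know whether moving the walls that far can change the cost substantially.

**When decoupling is valid.** We use the following condition:

$$\dim\mathcal D_2(s)\ge n-1\quad\text{at every wall point.} \tag{W}$$

It holds in every maze for every system of step two. It also holds for the kinematic car with position $(x,y)$, heading $\vartheta$ and curvature $\kappa$,

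$$X_1=(\cos\vartheta,\sin\vartheta,\kappa,0)^\top,\qquad X_2=(0,0,0,1)^\top, \tag{3}$$

which has step three. Condition (W) allows all the control fields and all their first brackets to be tangent to a wall.

**Theorem 4.1 (Stability in mazes).** *Under (W), $\|d_\tau-d^*\|_K\le C\tau^{1/r}$ for all small $\tau$.*

At clearance $h$ there is room for maneuvers of duration about $\sqrt h$. These move the state by about $h$ within $\mathcal D_2$, but much less in other directions. If only one direction is missing, clearance in that direction can be acquired in advance and carried along. If two are missing, the wall normal can rotate between them, and stored clearance ends up pointing the wrong way.

**When decoupling fails.** A twisted corridor realizes this obstruction.

**Theorem 4.2 (Two missing directions).** *The following occur for systems of step at most three with $\dim\mathcal D_2\ge n-2$, and fixed interior points $s,g$.*

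*(a) For every $G>0$ there is a uniform family of environments such that, for each small $\tau$, two members have the same maze and the same $H^{\rm dyn}_T$ for all $T\ge\tau$. One has $d^*(s,g)=3$ and the other has $d^*(s,g)\ge3+G$.*

*(b) There is a single environment with $d^*(s,g)=3$ and $\liminf_{\tau\to0}d_\tau(s,g)\ge7/2$.*

The maze in (a) depends on $\tau$, but its smoothness bounds do not.

*Remark.* For a fixed pair $(s,g)$, failure to converge is exceptional. The cost in $\{\Phi\ge c\}$ is monotone in $c$, and hence differentiable at almost every small $c$. In those mazes, Lemma B.2 gives error $O(\tau^{1/r})$ without (W), with a constant depending on $c$ and the pair.

## 5 From Convex Hulls to Better Critics

The lower bound in Theorem 3.1 uses an action set with flat faces, so that slipping costs no forward speed. Now let $\mathcal A$ be the Euclidean unit ball. Averaging different actions then always loses speed, and the time lost pays for part of the slip.

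**Two critics from the same information.** The *hull critic* $d^{\rm co}_\tau$ is $\tau$ times the least number of jumps

$$s\to s'\in(s+\operatorname{co}\mathcal R_\tau(s))\cap\mathcal S$$

needed to reach the goal. It is determined by the maze and the wall-aware Hamiltonian $H_\tau$.

In free space, the *midpoint critic* keeps a gradient constraint but evaluates the gradient halfway along the displacement: $\langle-\nabla d(s+\delta/2,g),\delta\rangle\le\tau$. Formally, $d_\tau^{\rm mid}$ is the minimum time for

$$\dot x\in\tau^{-1}\operatorname{co}\{\delta:|\delta|\le1,\ \delta\in\operatorname{co}\mathcal R_\tau(x-\delta/2)\}. \tag{4}$$

**Theorem 5.1 (Round action sets).** *Let $\mathcal A$ be the Euclidean unit ball and let $\tau$ be small.*

*(a) In free space, or in a maze satisfying (W), $\|d^{\rm co}_\tau-d^*\|_K\le C\tau^{1/(r-1)}$.*

*(b) In free space with $r\ge3$, $\|d^{\rm mid}_\tau-d^*\|_K\le C\tau^{1/(r-1)}$.*

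*(c) For each odd $r\ge3$, there are a step-$r$ system in free space and a compact set $K$ with $\|d_\tau-d^*\|_K\ge c\tau^{1/r}$.*

**The limit for a given robot.** The improved exponent is forced system by system.

**Theorem 5.2 (An undetectable action).** *Let $\mathcal A$ be the Euclidean unit ball. Suppose that, at an interior point $s_0$, we have $\mathcal D_{r-1}(s_0)\ne\mathbb R^n$ and the vectors $X_i(s_0)$ and $DX_j(s_0)X_i(s_0)$ span $\mathbb R^n$. Then there are a smooth field $Y$, supported near $s_0$, and constants $T_0,c>0$ with the following property. For all small $\tau$, the system*

$$\dot s=X(s)a+\tau\, b\,Y(s),\qquad b\ge0,\quad |a|+b\le1, \tag{5}$$

*has the same $H_T$ and $H_T^{\rm dyn}$ as (1), at every state and for all $T\in[\tau,T_0]$. Its cost from $s_0$ to some nearby goal is smaller by at least $c\tau^{1/(r-1)}$.*

The cost of (5) lies between $d_\tau^{\rm co}-\tau$ and $d^*$. Under (W), the hull critic thus has the best possible order of error on this pair of systems.

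The spanning condition is automatic in step two, where the limit is $\Theta(\tau)$, the same order as for QRL. The car (3) satisfies it wherever $\kappa\neq0$, because $DX_1X_2=\partial_\vartheta$ and $DX_1X_1$ points sideways. For the car, the limit is $\Theta(\sqrt\tau)$ in every smooth maze.

## 6 Related Work

**Gradient-constrained critics.** The distance-maximization principle is due to Wang et al. (2023), and its Eikonal form to Giammarino and Qureshi (2026). Both Hamiltonians and the decoupling studied here come from Yamada et al. (2026). Hamiltonians enlarged by Lie brackets appear earlier in the Lyapunov theory of Motta and Rampazzo (2018).

**Sub-Riemannian approximation.** Combining Grönwall's inequality with a ball-box estimate to obtain the exponent $1/r$ is standard. See Breuillard and Le Donne (2013), Colombo and Le (2015), and the refinements of Le Donne, Nicolussi Golo and Tettamanti (2026). Theorem 3.1(a) follows that pattern. Our free-space examples exploit the sensitivity of abnormal geodesics, as Breuillard and Le Donne do. The new ingredient in the lower bounds is exact equality of Hamiltonians, which makes them apply to all rules. The device of extending a chord to a sphere is familiar from trust-region problems (Moré & Sorensen, 1983).

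**State constraints.** Pushing trajectories away from walls usually requires an inward-pointing action (Soner, 1986; Frankowska & Rampazzo, 2000) or an inward-pointing bracket (Colombo, Khalil & Rampazzo, 2022). Monti and Morbidelli (2005) found that smooth domains behave well in groups of step two and can behave badly in step three. Augier, Korda and Rios-Zertuche (2025) construct relaxation gaps for controllable systems in smooth domains where inward pointing fails along one curve. Theirs is the closest precedent for our corridor. Lemma B.4 needs neither an inward action nor an inward bracket of length two.

## 7 Conclusion

For smooth driftless systems, linearizing a critic over finite-time reachable sets discards information that later processing cannot restore. The loss has order $\tau^{1/r}$ in the worst case. For round action sets it is at most of order $\tau^{1/(r-1)}$, which is sharp under a spanning condition. For interior endpoints, walls leave these rates intact when one direction lies beyond the first brackets, and can destroy convergence when two do.

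## Appendix

## A Limitations and Future Work

The results concern exact Hamiltonians and unrestricted full-state critics as $\tau\to0$. We report no experiments. We do not analyze drift, estimation error, soft penalties, or the isotropic boundary regularizer in ReQRL's implementation.

The lower bounds do not apply to a learner that also uses raw transitions or horizons below $\tau$. Nor do they cover a learner who is promised a system of the form (1) whose action set is exactly a box or a Euclidean ball: the examples use other convex sets, and (5) has an extra action. Theorem 4.2(a) concerns wall-free Hamiltonians. Whether wall-aware ones determine the cost when (W) fails remains open.

## B Theoretical Analysis

A *trajectory* is a solution of (1), not necessarily in $\mathcal S$. Trajectories can be reversed and can wait. Write $d^*_c$ for the cost in $\{\Phi\ge c\}$, and put $L=\sup_{K\times K}d^*+2$. In the upper bounds, every curve has bounded duration and stays close to a trajectory starting in $K$. A first-exit argument keeps all these curves in one compact set, on which our estimates are uniform.

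We use the standard commutator maneuver (Jean, 2014). For a bracket $X_I$ of length $j$ and a small real $c$, it sends

$$s\mapsto s+cX_I(s)+O(|c|^{1+1/j}) \tag{6}$$

in time $O(|c|^{1/j})$. It can be taken to be a fixed sequence of constant actions whose durations, possibly zero, depend continuously on $c$.

**Lemma B.1 (Steering).** *For each $g$ there are controls $u_\zeta$, continuous in the small vector $\zeta$ and of duration $O(|\zeta|^{1/r})$, that send $g$ to $g+\zeta+O(|\zeta|^{1+1/r})$. Nearby points $s,s'$ are joined by a trajectory of duration $O(|s-s'|^{1/r})$.*

*Proof.* Expand $\zeta$ in a well-conditioned basis of brackets at $g$, and concatenate the maneuvers (6). For the second claim take $g=s$, and let $E(\zeta)$ be the endpoint. The map $\zeta\mapsto\zeta+s'-E(\zeta)$ preserves the ball of radius $2|s-s'|$. By Brouwer's theorem it has a fixed point. ∎

We next show that linearization has no more effect than moving the walls and the goal by $O(\tau)$.

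**Lemma B.2 (Linearization and wall position).** *For $s,g\in K$ and small $\tau$,*

$$d^*_{-C\tau}(s,g)\le d_\tau(s,g)+C\tau^{1/r},\qquad d_\tau(s,g)\le d^*_{C\tau}(s,g)+C\tau^{1/r},$$

*each provided that the cost on its right is at most $L$.*

*Proof.* If a control with time average $a\in\mathcal A$ produces the displacement $\delta$ from $x$, then $\delta/\tau=X(x)a+O(\tau)$. By convexity, every element of $V_\tau(x)$ has this form. Given a solution of (2), select $a(t)$ measurably and apply it to (1). By Grönwall's inequality the two curves stay within $O(\tau)$. Lemma B.1 corrects the endpoint near $g$, away from the walls. This proves the first inequality.

For the second, put $Z_a(x)=\tau^{-1}(e^{\tau Xa}(x)-x)\in V_\tau(x)$, where $e^{\tau Xa}$ is the flow of the constant action $a$. These fields are uniformly Lipschitz and equal $X(x)a+O(\tau)$. Take a control leading from $s$ to $g$ in $\{\Phi\ge C\tau\}$, append $u_\zeta$, and run it with the fields $Z_a$. For $C$ large and $|\zeta|=O(\tau)$, the resulting curve stays in $\mathcal S$. Its endpoint is continuous in $\zeta$ and equals $g+\zeta+O(\tau+|\zeta|^{1+1/r})$. Brouwer's theorem on a ball of radius $C'\tau$ gives a $\zeta$ for which the endpoint is $g$. ∎

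To control the effect of moving the walls, we need maneuvers that fit into a small clearance.

**Lemma B.3 (Maneuvers near a wall).** *There is $\theta>0$ such that the following hold for small $h$ with $0<h\le\Phi(s)$.*

*(i) Let $W=\sum_{|I|\le2}c_IX_I$ with $|c_I|\le\theta h$. A trajectory in $\{\Phi\ge h/2\}$ of duration $O(\sqrt h)$ leads from $s$ to $s+W(s)+O(h^{3/2})$.*

*(ii) Fix $\beta>0$. Suppose that $|X_I\Phi(s)|\ge\beta$ for some $|I|\le2$, and that $|s'-s|\le\theta h$. A trajectory in $\{\Phi\ge h/4\}$ of duration $O(h^{1/r})$ leads from $s$ to $s'$. Here the implied constant and the required smallness of $h$ depend on $\beta$.*

*Proof.* We first construct a *lift at height $h$*. This is a constant-action trajectory in $\{\Phi\ge h\}$, of duration at most $\sqrt h$, from $s$ to a point $\bar s$ with the following property: every trajectory from $\bar s$ of duration at most $\theta_0\sqrt h$ stays in $\{\Phi\ge h/2\}$. Here $\theta_0>0$ is a constant.

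Let $\ell(x)=\max_{a\in\mathcal A}\nabla\Phi(x)^\top X(x)a$. This function is Lipschitz, and $|\dot\Phi|\le\ell$ along trajectories. If $\ell(s)\le\sqrt h$, take $\bar s=s$. In time $\theta_0\sqrt h$, the value of $\Phi$ changes by at most $\theta_0(1+C\theta_0)h\le h/2$.

Otherwise, choose a constant $c\le1$ so small that two bounds hold at all states reachable from $s$ in time $2c\sqrt h$. First, $\ell\le2\ell(s)$. Second, the action attaining $\ell(s)$ gives $\dot\Phi\ge\ell(s)/2$. Using that action for time $c\sqrt h$ gains at least $c\ell(s)\sqrt h/2$. If $\theta_0\le c/4$, this gain cannot be exceeded by the loss in a further time $\theta_0\sqrt h$. So the lift exists in both cases.

(i) Lift, apply the maneuvers (6) for the terms of $W$, and reverse the action of the lift. The maneuvers take time $O(\sqrt{\theta h})$, which is at most $\theta_0\sqrt h$ for small $\theta$. They displace $\bar s$ by $W(\bar s)+O(h^{3/2})$. The return therefore stays within $C\theta h+O(h^{3/2})$ of the lift, and so lies in $\{\Phi\ge h/2\}$. Its flow has derivative $\mathrm{Id}+O(\sqrt h)$, and $W(\bar s)=W(s)+O(h^{3/2})$. This gives the stated endpoint.

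(ii) Put $\bar h=\Lambda h^{2/r}\ge h$, with $\Lambda$ a large constant. While the current value $h'$ of $\Phi$ is below $\bar h$, apply (i) at height $h'$ with $W=\pm\theta h'X_I$, choosing the sign that raises $\Phi$. Each step multiplies $\Phi$ by at least $1+\theta\beta/4$, as long as $|X_I\Phi|\ge\beta/2$. The durations sum geometrically to $O(\sqrt{\bar h})$, so this condition persists when $h$ is small. Finish with a lift at height $\bar h$. The whole ascent lies in $\{\Phi\ge h/2\}$.

Apply the same control from $s'$. The second ascent stays within $2\theta h$ of the first, and hence in $\{\Phi\ge h/4\}$. By Lemma B.1, the two endpoints can be joined in time $Ch^{1/r}$, which is at most $\theta_0\sqrt{\bar h}$ for large $\Lambda$. Ascend from $s$, cross over, and reverse the second ascent. ∎

**Lemma B.4 (Moving the walls).** *Under (W), for $s,g\in K$ and small $\epsilon>0$,*

$$d^*_\epsilon(s,g)\le d^*_{-\epsilon}(s,g)+C\epsilon^{1/r}.$$

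*Proof.* If $X_I\Phi=0$ at a wall point for all $|I|\le2$, then $\nabla\Phi$ is orthogonal to $\mathcal D_2$ there. By (W), the two together span $\mathbb R^n$. Compactness thus gives $\beta>0$ such that every relevant point with $|\Phi|\le\beta$ has $|\nabla\Phi|\ge\beta$ and satisfies one of the following:

1. $|X_I\Phi|\ge2\beta$ for some $|I|\le2$.
2. Every unit vector is a combination of $\nabla\Phi$ and the $X_I$ with $|I|\le2$, with coefficients at most $1/\beta$ in absolute value.

Let $\gamma$ lead from $s$ to $g$ in $\{\Phi\ge-\epsilon\}$, with duration at most $L$, and put $e(t)=\nabla\Phi(\gamma(t))$. Cut $\gamma$ into $N$ windows of equal duration, where $N$ is a large constant. In each window we replay its control from a point of the form

$$\gamma(t)+\lambda e(t)+O(\lambda^{3/2}). \tag{7}$$

We begin with $\lambda=2^N\cdot8\epsilon/\beta^2$, reaching (7) from $s$ by Lemma B.1. Between windows, $\lambda$ will change by a factor in $[1/2,2]$. So $8\epsilon/\beta^2\le\lambda\le4^N\cdot8\epsilon/\beta^2$ throughout.

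By Grönwall's inequality, for small $\epsilon$ the replay has the form

$$\gamma(t)+\lambda e(t)+\rho(t),\qquad|\rho(t)|\le C_0\lambda/N,$$

with $C_0$ independent of $N$. Put $h=\beta^2\lambda/2$, so that $h\ge4\epsilon$. Where $\Phi(\gamma(t))\le\beta$, Taylor's formula shows that the replay satisfies

$$\Phi\ge-\epsilon+\beta^2\lambda-C\lambda/N-C\lambda^2\ge h,$$

for $N$ large and then $\epsilon$ small. Elsewhere it satisfies $\Phi\ge\beta/2\geq h$.

At the end of a window we restore the form (7). If $\Phi(\gamma(t))>\beta$, remove $\rho$ by Lemma B.1. In case 1, remove it by Lemma B.3(ii), since $|\rho|\le\theta h$ for large $N$. In case 2, write $\rho=\mu e(t)+W(\gamma(t))$, where $W$ is a combination of brackets of length at most two. All coefficients are at most $C_0\lambda/(N\beta)$, which is below $\min(\theta h,\lambda/2)$ for large $N$. Lemma B.3(i), applied to $-W$, gives (7) with $\lambda+\mu$ in place of $\lambda$.

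After the last window, steer to $g$. All pieces lie in $\{\Phi\ge\epsilon\}$, and each of the at most $N+2$ corrections takes time $O(\epsilon^{1/r})$. ∎

**Proof of Theorems 3.1(a) and 4.1.** Condition (W) is vacuous in free space. We have $d^*_{-C\tau}\le d^*\le d^*_{C\tau}$, and by Lemma B.4 the outer terms differ by $O(\tau^{1/r})$. The second inequality of Lemma B.2 gives $d_\tau\le d^*+O(\tau^{1/r})\le L$. The first then gives $d^*\le d_\tau+O(\tau^{1/r})$. ∎

For the lower bounds, we attach the example of Section 3 to another system.

**Lemma B.5 (Hidden slip).** *Take a system with state $(q,z)$, where $z\in\mathbb R^k$, whose fields do not depend on $z$. Add a state $y=(y_0,y')\in\mathbb R\times\mathbb R^k$ and independent actions $(v,b)$ with $|v|+|b|\le1$. Let $\dot y=v$, and add $\sigma b$ to $\dot z$. Use the coordinates $(q,y,z+Q(y))$, where $Q(y)=2y_0y'$. Then $H_T^{\rm dyn}$ is the same for all $\sigma\in[0,T]$.*

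*Proof.* The displacements reachable in time $T$ are

$$\big(\Delta q,\ \eta,\ \Delta z+DQ(y)\eta+Q(\eta)+\zeta\big),$$

where $(\Delta q,\Delta z)$ is a displacement of the original system, $|\eta|\le T$, and $|\zeta|\le\sigma(T-|\eta|)$. It suffices to write each as an average of two displacements with $\zeta=0$. We may assume $|\eta|<T$.

The map $Q$ sends the unit sphere onto the closed unit ball, and $|\zeta|\le T^2-|\eta|^2$. So $\zeta=(T^2-|\eta|^2)Q(e)$ for some unit vector $e$. The line $\eta+\lambda e$ meets the sphere of radius $T$ at $\lambda=-\lambda_1$ and $\lambda=\lambda_2$, where $\lambda_1\lambda_2=T^2-|\eta|^2$. Weight these two values so that $\mathbb E\lambda=0$. Then $\mathbb E\lambda^2=\lambda_1\lambda_2$, and

$$\mathbb E[\eta+\lambda e]=\eta,\qquad\mathbb E\,Q(\eta+\lambda e)=Q(\eta)+\zeta.\qquad∎$$

**Proof of Theorem 3.1(b).** Consider the step-$r$ system

$$\dot\xi=a_1,\qquad\dot x=a_2,\qquad\dot z=x^{r-1}w,\qquad|a_1|+|a_2|+|w|\le1, \tag{8}$$

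with $z,w\in\mathbb R^k$. Apply Lemma B.5 with $k=1$. The systems with $\sigma\in[0,1]$ form a uniform family. Those with $\sigma=0$ and $\sigma=\tau$ have the same Hamiltonians for $T\ge\tau$.

Travel from the origin to $(\xi,x,y,z)=(1,0,0,\tau)$. For $\sigma=\tau$, the action $a_1=b=1$ does this in time $1$. For $\sigma=0$, a trajectory of duration $1+\mu$ has $\int(|a_2|+|w|)\le\mu$. Hence $|x|\le\mu$ and $\tau\le\mu^r$. ∎

**Proof of Theorem 4.2.** Take (8) with $r=3$ and $k=2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[0,1]$, and equal to $1$ outside $(-1,2)$. Put

$$\nu(\xi)=(\cos\omega\xi,\sin\omega\xi),\qquad\Phi=\nu(\xi)^\top z-x^2-\epsilon+\chi(\xi).$$

Here $|\partial_z\Phi|=1$, and the interior is connected because its slices in $z$ are continuously varying half-planes. Let $s$ and $g$ have $\xi=-1$ and $\xi=2$, with all other variables zero.

(a) Add the slip of Lemma B.5, keeping $\Phi$ as the same function of $(\xi,x,z)$. Set $\omega=G+\pi$ and $\epsilon=\tau/(\omega+\|\chi'\|_\infty)$. The family with $\sigma,\epsilon\in[0,1/2]$ is uniform.

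For $\sigma=\tau$, move $\xi$ at unit speed with $x=0$, $y=0$ and $z=\epsilon(1-\chi)\nu$. Then $|\dot z|\le\tau$ and $\Phi=(1-\epsilon)\chi\ge0$, so the cost is $3$.

For $\sigma=0$, every feasible trajectory contains an arc that crosses from $\xi=0$ to $\xi=1$ within $0\le\xi\le1$. On this arc, $\nu^\top z>x^2$. So $z\ne0$, and a continuous choice of $\arg z$ stays within $\pi/2$ of $\omega\xi$. The argument must turn by at least $\omega-\pi=G$. Its rate of change is at most $x^2|w|/|z|\le|w|$. The duration is therefore at least $\int|a_1|+\int|w|\ge3+G$.

(b) Use (8) without slip, with $\epsilon=0$ and $\omega=2\pi$. Observe it in the coordinates $(\xi,x,z+P(\xi))$, where $P'=-2\nu$. The line $x=0$, $z=0$ is feasible, so $d^*(s,g)=3$.

Put $\hat z=z+\tau\nu(\xi)$. Let $\delta$ be a displacement reachable in time $\tau$, with $\xi$-component $\tau u$. The corresponding change in $z$ satisfies $|\Delta z|\le(|x|+\tau)^2\tau(1-u)$. Moving with velocity $\delta/\tau$ in the observed coordinates gives $\dot\xi=u$ and

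$$\dot{\hat z}=\frac{\Delta z+P(\xi+\tau u)-P(\xi)}\tau-P'(\xi)u+\tau\nu'(\xi)u=\frac{\Delta z}\tau+\tau\nu'(\xi)u(1-u)+O(\tau^2).$$

Consequently,

$$|\dot{\hat z}|\le2\pi(x^2+\tau)(1-\dot\xi)+C\tau^2.$$

This inequality is convex in the velocity, so it holds on all of $V_\tau$.

In the corridor $0\le\xi\le1$ we have $\nu^\top\hat z\ge x^2+\tau$. As in (a), $\arg\hat z$ must turn by at least $\pi$. Its rate is at most $2\pi(1-\dot\xi)+C\tau$. Since $\dot\xi\le1$ everywhere, a solution of (2) from $s$ to $g$ of duration at most $4$ has $\int(1-\dot\xi)\ge1/2-O(\tau)$. Its duration equals $3+\int(1-\dot\xi)$, which proves the claim. ∎

For round action sets, the error caused by convexification is bounded by a variance, and that variance is bounded by wasted time.

**Proof of Theorem 5.1.** (a) Sampling an optimal trajectory gives $d_\tau^{\rm co}\le d^*+\tau$. Conversely, take jumps $s=s_0,\dots,s_N=g$ with $N\tau\le L$. Each $s_{k+1}$ is the mean endpoint of a finitely supported random control $u$ that is feasible from $s_k$. Put $\bar u(t)=\mathbb Eu(t)$ and $M_k=\int_0^\tau(1-|\bar u|)$. By Cauchy–Schwarz,

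$$\mathbb E\|u-\bar u\|_{L^1}^2\le\tau\int_0^\tau(1-|\bar u|^2)\le2\tau M_k.$$

Let $\gamma_u$ be the trajectory of $u$ from $s_k$. Both $\gamma_u(t)$ and $\Phi(\gamma_u(t))$ have first-order expansions at $\bar u$ with remainder $O(\|u-\bar u\|_{L^1}^2)$. The linear terms have mean zero. Hence

$$|\gamma_{\bar u}(\tau)-s_{k+1}|\le C\tau M_k,\qquad\Phi(\gamma_{\bar u}(t))\ge-C\tau M_k.$$

Concatenate the mean controls and put $M=\sum_kM_k\le L$. By Grönwall's inequality, the resulting trajectory lies in $\{\Phi\ge-C\tau M\}$ and ends within $C\tau M$ of $g$. Run at unit speed, it takes time $N\tau-M$. Lemmas B.1 and B.4 and Young's inequality give

$$d^*(s,g)\le N\tau-M+C(\tau M)^{1/r}\le N\tau+C'\tau^{1/(r-1)}.$$

(b) For a constant action $a$, solve $x=\frac12(x'+e^{\tau Xa}(x'))$ for $x'$ near $x$. The field $x\mapsto\tau^{-1}(e^{\tau Xa}(x')-x')$ is admissible in (4), is uniformly Lipschitz, and equals $X(x)a+O(\tau^2)$. The second half of the proof of Lemma B.2 gives $d_\tau^{\rm mid}\le d^*+C\tau^{2/r}$.

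For the reverse bound, let $\delta$ be the mean displacement of a random control $u$ from $x'=x-\delta/2$. Put $a=\tau^{-1}\mathbb E\int_0^\tau u$ and $e=1-|a|$, so that $\mathbb E\int_0^\tau|u-a|^2\le2\tau e$. Taylor expansion gives

$$\delta=\tau X(x')a+\sum_{i,j}DX_j(x')X_i(x')J_{ij}+O(\tau^3),\qquad J_{ij}=\mathbb E\iint_{t'<t}u_i(t')u_j(t).$$

The symmetric part of $J$ is $\frac12\mathbb E(\int u)(\int u)^\top=\frac12\tau^2aa^\top+O(\tau^2e)$. The antisymmetric part vanishes for $u\equiv a$, and so is $O(\tau^2\sqrt e)$. Moving the base point from $x'$ to $x$ cancels the term in $aa^\top$. Thus

$$\delta/\tau=X(x)a+\sum_{i<j}v_{ij}[X_i,X_j](x)+O(\tau e+\tau^2),\qquad|v|\le C\tau\sqrt e.$$

Since $1-|a|$ and its square root are concave, this representation passes to convex combinations.

Take a solution of (4) from $s$ to $g$ of duration $t_1\le L$, and select $a(t)$ and $v(t)$ measurably. Put $M=\int e$ and $m_v=\int|v|\le C\tau\sqrt M$. Let $\gamma$ be the trajectory of $a$ from $s$. Let $A_tv$ be the vector $\sum v_{ij}[X_i,X_j](\gamma(t))$, transported to time $t_1$ by the linearized flow. Then

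$$g=\gamma(t_1)+\int_0^{t_1}A_tv(t)\,dt+O(\tau M+\tau^2).$$

By Carathéodory's theorem, the integral is a sum of at most $n+1$ vectors $A_{t_q}v_q$ with $\sum|v_q|\le m_v$. Insert the corresponding maneuvers (6) at the times $t_q$. They take time $O(\sqrt{m_v})$ and reproduce the sum up to $O(m_v^{3/2})=O(\tau M+\tau^3)$. Run $\gamma$ at unit speed and correct the endpoint by Lemma B.1. This gives

$$d^*(s,g)\le t_1-M+C\tau^{1/2}M^{1/4}+C(\tau M+\tau^2)^{1/r}\le t_1+C'\big(\tau^{2/3}+\tau^{1/(r-1)}+\tau^{2/r}\big).$$

For $r\ge3$, all three exponents are at least $1/(r-1)$.

(c) Take $\dot\xi=a_1$, $\dot x=a_2$, $\dot z=x^{r-1}a_1$, in the coordinates $(\xi,x,z-\xi^2)$. On $x=0$, the field $Z_{(1,0)}$ of Lemma B.2 has $\dot\xi=1$ and $\dot z=-\tau$. So the surrogate reaches $(\xi,x,z)=(1,0,-\tau)$ from the origin in time $1$.

A true trajectory of duration $1+\mu$ has $\int(1-a_1)=\mu$. Put $F=\max|x|$. Since $x$ is 1-Lipschitz, starts at zero, and $r-1$ is even,

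$$-\tau=\int x^{r-1}-\int x^{r-1}(1-a_1)\ge F^r/r-F^{r-1}\mu.$$

This forces $F\le r\mu$, and then $\tau\le r^{r-1}\mu^r$. ∎

Finally, we carry out the chord argument of Lemma B.5 in the space of controls.

**Proof of Theorem 5.2.** For $u\in L^2([0,1];\mathbb R^m)$, let $E_s(u)$ be the endpoint of $\dot x=X(x)u(t)$ started at $s$. By reparametrization, $s+\mathcal R_T^{\rm dyn}(s)$ is the image of the ball $\|u\|_2\le T$. The map is smooth in $(s,u)$, and $D^2E_{s_0}(0)[v,v]=2B(v)$, where

$$B(v)=\sum_{i,j}DX_j(s_0)X_i(s_0)\iint_{t'<t}v_i(t')v_j(t).$$

For constant controls, these matrices of double integrals span the symmetric matrices. For closed loops, they span the antisymmetric ones. By the spanning hypothesis, the convex cone generated by the $\pm X_i(s_0)$ and all the $B(v)$ therefore has interior. Choose a unit vector $w\notin\mathcal D_{r-1}(s_0)$ and $\beta\in(0,1)$ such that the closed ball of radius $2\beta$ about $w$ lies in this cone.

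*Growth of the support function.* If $|p|=1$ and $p^\top w\ge-\beta$, then $p^\top(w+2\beta p)>0$. So $p$ is positive on some generator of the cone. By compactness, there are $c_1,T_0\in(0,1]$ and a neighborhood $U$ of $s_0$ such that each such $p$ satisfies one of the following:

1. For some $i$ and some sign, $\pm p^\top X_i\ge c_1$ at all states reachable from $U$ in time $T_0$.
2. For some unit $v\in L^2$, $p^\top D^2E_s(u)[v,v]\ge2c_1$ for all $s\in U$ and $\|u\|_2\le T_0$.

Fix $s\in U$ and put $h_T=\max\{p^\top\delta:\delta\in\mathcal R_T^{\rm dyn}(s)\}$. For these $p$, we claim that

$$h_T\ge h_t+c_1T(T-t),\qquad0\le t\le T\le T_0. \tag{9}$$

In case 1, append the corresponding constant action for time $T-t$. In case 2, let $u$ attain $h_t$, with $\|u\|_2\le t<T$. The line $u+\lambda v$ meets the sphere of radius $T$ at $\lambda=-\lambda_1$ and $\lambda=\lambda_2$, where $\lambda_1\lambda_2=T^2-\|u\|_2^2\ge T(T-t)$. By strong convexity along this chord, $p^\top E_s$ exceeds its value at $u$ by at least $c_1\lambda_1\lambda_2$ at one of the two ends. This proves (9).

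*Equality of the Hamiltonians.* Let $Y=\frac12c_1\psi w$, where $\psi$ is a smooth cutoff with values in $[0,1]$, supported in $U$ and equal to $1$ near $s_0$. We may take $U$ and then $T_0$ so small that, within time $T_0$, solutions from $U$ avoid the walls and solutions from outside $U$ avoid the support of $Y$. It then suffices to compare the wall-free support functions for $s\in U$.

Take a solution of (5) on $[0,T]$ with $\tau\le T\le T_0$, and put $t=\int|a|$. Dropping $b$ gives a displacement in $\mathcal R^{\rm dyn}_t(s)$. By Grönwall's inequality, restoring $b$ changes the endpoint by $\mu(w+\rho)$, where

$$\mu=\tfrac12c_1\tau\int b\,\psi\in\big[0,\tfrac12c_1\tau(T-t)\big],\qquad|\rho|\le CT.$$

Shrink $T_0$ so that $|\rho|\le\beta$. If $p^\top w<-\beta$, this change does not increase the pairing with the unit vector $p$. Otherwise it increases the pairing by at most $2\mu\le c_1T(T-t)$, and (9) shows that the total is at most $h_T$. Since (5) contains (1), the support functions agree.

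*Difference of the costs.* We use privileged coordinates at $s_0$ (Bellaïche, 1996; Jean, 2014). Those of weight $r$ are smooth functions $\phi$ with $|\phi(x)|\le Cd^*(s_0,x)^r$ near $s_0$, and the common kernel of their differentials at $s_0$ is $\mathcal D_{r-1}(s_0)$. Since $w\notin\mathcal D_{r-1}(s_0)$, for small $\lambda>0$ we have

$$d^*(s_0,s_0+\lambda w)\ge c_2\lambda^{1/r}.$$

System (5) reaches this goal in time $2\lambda/(c_1\tau)$. Take $\lambda=c_3\tau^{r/(r-1)}$. The costs then differ by at least $(c_2c_3^{1/r}-2c_3/c_1)\,\tau^{1/(r-1)}$, and the coefficient is positive for small $c_3$. ∎
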